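\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}

\newcommand{\A}{{\mathbf A}}
\newcommand{\X}{{\mathbf X}}
\newcommand{\bfB}{{\mathbf B}}
\newcommand{\bfE}{{\mathbf E}}
\newcommand{\bfI}{{\mathbf I}}
\newcommand{\bfO}{{\mathbf O}}
\newcommand{\bfP}{{\mathbf P}}
\newcommand{\bfU}{{\mathbf U}}
\newcommand{\bfL}{{\boldsymbol\Lambda}}
\newcommand{\bfs}{{\mathbf s}}
\newcommand{\bfu}{{\mathbf u}}
\newcommand{\bfx}{{\mathbf x}}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathcal T}
\newcommand{\vep}{\varepsilon}
\newcommand{\nto}{n\to\infty}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Vol}{\operatorname{Vol}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
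\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}

\begin{document}
\title[Large deviations for elliptical random simplices]
{Large deviations for the volume of random simplices from elliptical distributions with a general spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The simplex spanned by the origin and $p$ independent copies of an elliptical random vector in $\R^n$ is studied in the regime $p/n\to\gamma\in(0,1)$. A large deviation principle with speed $n^2$ is proved for its normalized logarithmic volume, and the rate function is computed from two scalar equations. The only assumption on the shape matrix is that the empirical distribution of the logarithms of its eigenvalues converges in the $1$-Wasserstein distance. The radii satisfy a moment condition that covers Gaussian vectors and uniform points in an ellipsoid. The result rests on a formula for the moments of order proportional to $n$ of the volume of a random projection of an ellipsoid, which also gives an exact criterion for a phase transition in the upper tail. As a by-product, the orthogonal Harish-Chandra--Itzykson--Zuber integral is evaluated to leading order when one matrix is a projection of proportional rank and the other is bounded with an arbitrary limiting spectrum.
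\end{abstract}

\maketitle

\section{Introduction}

Random simplices are among the few models of stochastic geometry that can be analyzed precisely when the dimension grows together with the number of points. Central limit theorems for their logarithmic volume are known for beta, beta-prime and Gaussian points \cite{GKT}, for product measures \cite{ABGK} and for general rotationally invariant points \cite{HJP}. Gusakova, Heiny and Th\"ale \cite{GHT} treated elliptical distributions, and their condition on the shape matrix was relaxed by Shan and Li \cite{SL}. In both papers the spectral distribution of the shape matrix collapses to a point. For Gaussian points and spectra bounded away from zero and infinity, the fluctuations can also be obtained from \cite{BS}.

A Gaussian limit retains only a mean and a variance. Large deviations keep more of the geometry, which is why they have been studied intensively for random projections of convex bodies, see \cite{GKR,APT} and, for volumes of projections of fixed dimension, \cite{PTT}. For simplices of proportional dimension, large deviation principles with speed $n^2$ were proved by Rouault \cite{Rou} and by Grote, Kabluchko and Th\"ale \cite{GKT}. They concern rotationally invariant models, in which the volume is a product of independent beta or gamma variables.

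In this paper we determine how a general shape matrix changes these large deviations. Let
\begin{equation}\label{eq:model}
\bfx_i=R_i\A\bfu_i,\qquad i=1,\dots,p,
\end{equation}
where $\A$ is a deterministic invertible $n\times n$ matrix, the $\bfu_i$ are uniform on $\mathbb S^{n-1}$, the radii $R_i>0$ are identically distributed, and all these variables are independent. We write $\X=(\bfx_1,\dots,\bfx_p)^\top$ and denote by $\Delta\X$ the convex hull of $\mathbf 0,\bfx_1,\dots,\bfx_p$. As observed in \cite{GGZ}, the matrix $\A$ enters the law of $\Vol_p(\Delta\X)$ through one independent factor,
\begin{equation}\label{eq:W}
W_n=\sqrt{\det(\bfO\A\A^\top\bfO^\top)},
\end{equation}
where $\bfO$ is a uniformly distributed $p\times n$ matrix with orthonormal rows. We call $W_n$ the shape factor. It is the volume of the projection of the ellipsoid $\A B_2^n$ onto a uniform random $p$-dimensional subspace, divided by the volume of $B_2^p$.

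The task is therefore to find $\E W_n^{\theta n}$ on the scale $e^{n^2}$. This is a spherical integral whose rank is proportional to the dimension. For rank one or sublinear rank such integrals have explicit limits \cite{GM,HK,MP}. For proportional rank the general theory, due to Matytsin \cite{Mat} and Guionnet and Zeitouni \cite{GZ}, expresses the limit through a variational problem over measure-valued paths. The large deviation principle in \cite{GZ} for the spectrum of Gaussian sample covariance matrices and the asymptotics of Jack polynomials in \cite{Hua} are of this kind. If $\A\A^\top$ has two distinct eigenvalues, $\log W_n$ is a linear statistic of a Jacobi ensemble, and the complex version of this case was solved by Coulomb gas methods in \cite{KMV}. We know of no earlier finite-dimensional formula for a general spectrum.

Suppose that $p/n\to\gamma\in(0,1)$ and that the empirical distribution of the logarithms of the eigenvalues of $\A\A^\top$ converges in the $1$-Wasserstein distance. We prove the following.
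\begin{itemize}
\item[(i)] For every real $\theta$ the limit $F(\theta)$ of $n^{-2}\log\E W_n^{\theta n}$ exists. Theorem~\ref{thm:main} gives $F'$ in terms of the solution of two scalar equations, however many components the limiting spectrum has. It also characterizes the spectra for which $F$ has a phase transition on the positive half-line, and locates the transition.
\item[(ii)] The normalized logarithmic volume of a random projection of $\A B_2^n$ satisfies a large deviation principle with speed $n^2$. Under a moment condition on the radii the same is true for $\Delta\X$ and for the random convex bodies considered in \cite{GHT}. The rate functions are given in Theorem~\ref{thm:ldp}.
\item[(iii)] A limiting case, Corollary~\ref{cor:hciz}, evaluates the orthogonal Harish-Chandra--Itzykson--Zuber integral of a projection of rank $p$ and a bounded symmetric matrix with an arbitrary limiting spectrum.
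\end{itemize}

Section~\ref{sec:results} contains the assumptions and the statements, together with the deduction of (ii) and (iii) from (i). Theorem~\ref{thm:main} is proved in Section~\ref{sec:proof}. The solvability of the two scalar equations is discussed in the Appendix.

\section{Large deviations for the logarithmic volume of elliptical simplices}\label{sec:results}

The objects $p,\A,\X$ and the law of $R_1$ depend on $n$, although the notation does not show it. Let $\bfU=(\bfu_1,\dots,\bfu_p)^\top$. By rotational invariance, $(\bfU\bfU^\top)^{-1/2}\bfU$ is distributed as $\bfO$ and is independent of $\bfU\bfU^\top$. Moreover, $\det(\bfU\bfU^\top)$ is the product of the squared distances of $\bfu_{i+1}$ from the span of $\bfu_1,\dots,\bfu_i$. Since $\A^\top\A$ and $\A\A^\top$ have the same eigenvalues, we get
\begin{equation}\label{eq:factor}
p!\,\Vol_p(\Delta\X)=\sqrt{\det(\X\X^\top)}\stackrel{d}{=}W_n\prod_{i=1}^pR_i\prod_{i=1}^{p-1}\sqrt{Z_i},
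\end{equation}
where $Z_i$ has the beta distribution with parameters $(n-i)/2$ and $i/2$, and all factors are independent. Only $W_n$ is difficult, and we treat it first.

\subsection{Moments of the shape factor}

Let $\mu_n$ be the empirical distribution of the eigenvalues of $\A\A^\top$. For probability measures $\mu,\mu'$ on $(0,\infty)$ with quantile functions $Q_\mu,Q_{\mu'}$ put
$$
d(\mu,\mu')=\int_0^1|\log Q_\mu(u)-\log Q_{\mu'}(u)|\,du .
$$
This is the $1$-Wasserstein distance between their images under the logarithm. We make two assumptions.
\begin{itemize}
\item[(A)] $p/n\to\gamma\in(0,1)$ as $\nto$.
\item[(B)] $d(\mu_n,\mu)\to0$ for a probability measure $\mu$ on $(0,\infty)$ with $\int|\log\lambda|\,\mu(d\lambda)<\infty$.
\end{itemize}

For $\theta\in\R$ we write
$$
\alpha=1-\gamma+\theta,\qquad\beta=\gamma+\theta,\qquad\vep_0=\sgn\alpha,\qquad\vep_1=\sgn\beta,
$$
$$
h(\theta)=\theta\log|\theta|+(1+\theta)\log|1+\theta|-\alpha\log|\alpha|-\beta\log|\beta|,
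$$
and we set $\T=\{0,-\gamma,\gamma-1,-1\}$. With
$$
\rho_\sigma(t)=\sqrt{(t-1)^2+4\sigma t},\qquad t,\sigma\ge0,
$$
the two equations mentioned above, for the unknowns $c,\sigma>0$, are
\begin{equation}\label{eq:system}
\int\frac{\mu(d\lambda)}{\rho_\sigma(c\lambda)}=|\alpha|,\qquad
\int\frac{c\lambda\,\mu(d\lambda)}{\rho_\sigma(c\lambda)}=|\beta|.
\end{equation}
A number $z>0$ is a $u$-quantile of $\mu$ if $\mu((0,z))\le u\le\mu((0,z])$. Define
$$
\Theta(u)=\inf\Big\{\int\frac{\min\{\lambda,z\}}{|\lambda-z|}\,\mu(d\lambda):\ z\text{ is a $u$-quantile of }\mu\Big\}\in(0,\infty],
$$
where the integrand is $+\infty$ at $\lambda=z$, and put
$$
\theta_+=\Theta(1-\gamma),\quad\theta_-=-1-\Theta(\gamma),\quad
v_+=\frac12\int_{1-\gamma}^1\log Q_\mu(u)\,du,\quad v_-=\frac12\int_0^\gamma\log Q_\mu(u)\,du .
$$
The numbers $v_+$ and $v_-$ are the limits of the largest and the smallest possible value of $n^{-1}\log W_n$.

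\begin{theorem}\label{thm:main}
Under assumptions {\rm(A)} and {\rm(B)}, the limit
$$
F(\theta)=\lim_{\nto}\frac1{n^2}\log\E W_n^{\theta n}
$$
exists for all $\theta\in\R$. The function $F$ is convex and continuously differentiable, and $F(0)=0$. Moreover, the following statements hold.
\begin{enumerate}
\item[(i)] If $\theta\in(\theta_-,\theta_+)\setminus\T$, then \eqref{eq:system} has exactly one solution $(c,\sigma)\in(0,\infty)^2$. With $\kappa=\frac12(1+\vep_0\vep_1)-\sigma$ one has
\begin{align}
2F'(\theta)&=\int\log\frac{|\vep_0+\vep_1c\lambda+\rho_\sigma(c\lambda)|}2\,\mu(d\lambda)-\gamma\log c+\theta\log|\kappa|-h(\theta),\label{eq:F1}\\
2F''(\theta)&=\log\Big|\frac{\alpha\beta\kappa}{\theta(1+\theta)}\Big|.\label{eq:F2}
\end{align}
\item[(ii)] If $\theta\ge\theta_+$, then $F'(\theta)=v_+-h(\theta)/2$. If $\theta\le\theta_-$, then $F'(\theta)=v_--h(\theta)/2$.
\item[(iii)] $F$ is real analytic on $\R\setminus(\T\cup\{\theta_-,\theta_+\})$. If $\theta_+$ is finite, $F$ is twice continuously differentiable near $\theta_+$ but not analytic at $\theta_+$. The same holds for $\theta_-$.
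\item[(iv)] For all $\theta>0$,
\begin{equation}\label{eq:maxmin}
2F'(\theta)+h(\theta)=\max_{0\le\sigma<1}\min_{c>0}\Big\{\int\log\frac{1+c\lambda+\rho_\sigma(c\lambda)}2\,\mu(d\lambda)-\gamma\log c+\theta\log(1-\sigma)\Big\}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
\begin{enumerate}
\item[(1)] Assumption (B) allows outliers, unbounded condition numbers and limits $\mu$ with unbounded support. If $\mu$ is a point mass, as it must be under the conditions of \cite{GHT,SL}, then $F$ is linear.
\item[(2)] By (iii), $F$ is analytic on $(0,\infty)$ if and only if $\int|\lambda-z|^{-1}\mu(d\lambda)=\infty$ for every $(1-\gamma)$-quantile $z$. There is a transition, for example, if the support of $\mu$ has a gap with mass exactly $\gamma$ above it. There is none if $\mu$ has a density bounded away from zero near the quantile. Beyond the transition, $F'$ depends on $\mu$ only through $v_+$.
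\item[(3)] Let $\gamma=1/2$ and $\mu=\frac12(\delta_{e^{2u}}+\delta_{e^{-2u}})$ with $u>0$. Then $c=1$ and $\sinh^2u+\sigma=(1+2\theta)^{-2}\cosh^2u$. Hence $\theta_\pm=(-1\pm\coth u)/2$, and $F''=\log\cosh u$ on $(\theta_-,\theta_+)$. Outside this interval $F''=-h'/2$, so $F'''$ jumps at both ends. These are third-order transitions, like the one found by Gross and Witten \cite{GW}.
\item[(4)] All our results concern the leading order $n^2$. We prove no error rate and no statement about fluctuations.
\end{enumerate}
\end{remark}

The proof works with the diagonal entries of the projection onto the span of the vertices. Their expectations determine the centering in \cite{GHT}. We consider them under the law biased by $W_n^{\theta n}$, where they satisfy an exact identity. This identity is a form of Muirhead's differential equations for the hypergeometric function of a matrix argument \cite{Mui}. We apply it to a spectrum with $m$ large blocks and one further eigenvalue $z$, which is allowed to move. In the limit we obtain a quadratic equation whose coefficients contain $m$ unknown constants. The convexity arguments used to pass to this limit are borrowed from the theory of mean-field spin systems, see \cite{DM}. The main point is that convexity also forces the discriminant to vanish between any two consecutive blocks. The discriminant is then a square times a quadratic polynomial, and only two unknowns remain. Such a factorization is familiar as the one-cut ansatz for matrix models \cite{BIPZ} and from Gaudin's treatment of the BCS model, see \cite{RSD}. Here it is proved, for positive and negative $\theta$ at once.

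\subsection{Large deviation principle for the volume of random simplices and convex bodies}

Recall that real random variables $L_n$ satisfy a large deviation principle (LDP) with speed $n^2$ and good rate function $I$ if $I$ has compact sublevel sets and, for all Borel sets $C$,
$$
-\inf_{C^\circ}I\le\liminf_{\nto}\frac{\log\P(L_n\in C)}{n^2}\le\limsup_{\nto}\frac{\log\P(L_n\in C)}{n^2}\le-\inf_{\overline C}I.
$$
For simplices we need a condition on the radii.
\begin{itemize}
\item[(C)] The limit $\psi(\theta)=\lim_{\nto}n^{-1}\log\E R_1^{\theta n}$ exists, is finite and is differentiable for $\theta>\gamma-1$.
\end{itemize}
It holds with $\psi=0$ if $R_1=1$. It also holds with $\psi=0$ for uniform points in $\A B_2^n$, since then $\E R_1^{\theta n}=(1+\theta)^{-1}$. For centered Gaussian points with covariance $\A\A^\top/n$ it holds with $2\psi(\theta)=(1+\theta)\log(1+\theta)-\theta$. For $\theta>\gamma-1$ let
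$$
F_0(\theta)=\frac12\int_{1-\gamma}^1\big((u+\theta)\log(u+\theta)-u\log u-(1+\theta)\log(1+\theta)\big)\,du .
$$
As in \cite{GHT}, a convex body $\Sigma\subset\R^p$ with non-empty interior defines the random convex body $\Upsilon_{p,n}(\Sigma,\X)=\X^\top\Sigma$. The standard simplex gives $\Delta\X$, and the unit cube gives the parallelotope spanned by $\bfx_1,\dots,\bfx_p$.

\begin{theorem}\label{thm:ldp}
Assume {\rm(A)} and {\rm(B)}, and let $F$ be as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(i)] The sequence $n^{-1}\log W_n$ satisfies an LDP with speed $n^2$ and good rate function $v\mapsto\sup_{\theta\in\R}\{\theta v-F(\theta)\}$.
\item[(ii)] Assume also {\rm(C)}. For any convex bodies $\Sigma_p\subset\R^p$ with non-empty interior,
$$
L_n=\frac1n\log\big(p!\,\Vol_p(\Delta\X)\big)=\frac1n\log\frac{\Vol_p(\Upsilon_{p,n}(\Sigma_p,\X))}{\Vol_p(\Sigma_p)}
$$
satisfies an LDP with speed $n^2$ and good rate function
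$$
I(v)=\sup_{\theta>\gamma-1}\big\{\theta v-F(\theta)-F_0(\theta)-\gamma\psi(\theta)\big\}.
$$
\end{enumerate}
\end{theorem}

\begin{proof}
Since $F$ is finite and differentiable on $\R$, part (i) follows from the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ}.

In (ii), both expressions for $L_n$ equal $(2n)^{-1}\log\det(\X\X^\top)$. Let $\theta>\gamma-1$. For large $n$ and all $1\le i<p$,
$$
\E Z_i^{\theta n/2}=\frac{\Gamma(\frac{n-i+\theta n}2)\,\Gamma(\frac n2)}{\Gamma(\frac{n-i}2)\,\Gamma(\frac{n+\theta n}2)} .
$$
By Stirling's formula the logarithm of this quantity is $O(n)$, uniformly in $i$, and the sum of the logarithms is $n^2F_0(\theta)+o(n^2)$. Hence \eqref{eq:factor} yields
\begin{equation}\label{eq:mgf}
\frac1{n^2}\log\E e^{n^2\theta L_n}\to\widetilde F(\theta):=F(\theta)+F_0(\theta)+\gamma\psi(\theta),\qquad\theta>\gamma-1 .
\end{equation}
The function $\widetilde F$ is differentiable, and it is strictly convex because $F_0''>0$. As it is finite near the origin, $I$ is good, and Chernoff's inequality for half-lines gives the upper bound. For the lower bound we need
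\begin{equation}\label{eq:lower}
\liminf_{\nto}n^{-2}\log\P(|L_n-v|<\delta)\ge-I(v),\qquad v\in\R,\ \delta>0 .
\end{equation}
If $v=\widetilde F'(\theta)$, then $L_n\to v$ in probability under the law biased by $e^{n^2\theta L_n}$, by \eqref{eq:mgf} and Chernoff's inequality. Undoing the bias gives \eqref{eq:lower}. By convexity of $I$, the bound extends to the closure of the range of $\widetilde F'$. To the right of this interval $I=\infty$.

It remains to consider $v<v_0:=\inf\widetilde F'$ when $v_0$ is finite. In this case $I(v)=I(v_0)+(1-\gamma)(v_0-v)$. Write $L_n\stackrel d=L_n'+(2n)^{-1}\log Z_{p-1}$ with independent summands. The sequence $L_n'$ also satisfies \eqref{eq:mgf}, and therefore \eqref{eq:lower} at $v_0$. From the beta density we see that
$$
\P\big(\tfrac12e^{-2n(v_0-v)}\le Z_{p-1}\le e^{-2n(v_0-v)}\big)=\exp\big(-n(n-p+1)(v_0-v)+O(n)\big).
$$
Multiplying the two estimates proves \eqref{eq:lower} at $v$.
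\end{proof}

\subsection{A spherical integral of proportional rank}

Taking $\A$ close to the identity and $\theta$ large turns the determinant into a trace.

\begin{corollary}\label{cor:hciz}
Assume {\rm(A)}. Let $\bfB_n$ be real symmetric $n\times n$ matrices with uniformly bounded spectral norms, whose empirical spectral distributions converge weakly to $\nu$. Then, for $\theta>0$,
$$
\lim_{\nto}\frac1{n^2}\log\E\exp\Big(\frac{\theta n}2\tr(\bfO\bfB_n\bfO^\top)\Big)=\frac12\int_0^\theta\Big(\mathcal E(s)-\frac{\gamma(1-\gamma)}s\Big)ds,
$$
where
$$
\mathcal E(s)=\max_{b\ge0}\min_{a\in\R}\Big\{\gamma a+\frac12\int\Big(x-a+\sqrt{(x-a)^2+b^2}\Big)\nu(dx)-\frac{sb^2}4\Big\}.
$$
\end{corollary}

Negative $\theta$ are covered by replacing $\bfB_n$ with $-\bfB_n$. The stationarity conditions in $b$ and $a$ have the form of the gap equation and the particle number equation of BCS theory, compare \cite{RSD}.

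\begin{proof}
Let $\|\bfB_n\|\le C$ and $0<\epsilon\le1/(2C)$. We apply Theorem~\ref{thm:main} to $\A\A^\top=\bfI_n+\epsilon\bfB_n$ and call the limit $F_\epsilon$. Since $|\log(1+u)-u|\le u^2$ for $|u|\le1/2$,
$$
|2\log W_n-\epsilon\tr(\bfO\bfB_n\bfO^\top)|\le n\epsilon^2C^2 .
$$
So every limit point of the sequence in the corollary lies within $\theta\epsilon C^2/2$ of
$$
F_\epsilon(\theta/\epsilon)=\int_0^\theta\epsilon^{-1}F_\epsilon'(s/\epsilon)\,ds .
$$
The integrand is bounded by $C$ in absolute value, because $|\log W_n|\le n\epsilon C$. It thus suffices to find its limit as $\epsilon\to0$ for fixed $s>0$.

Taylor's formula gives $\epsilon^{-1}h(s/\epsilon)\to\gamma(1-\gamma)/s$. By \eqref{eq:Mbound} below, the maximum in \eqref{eq:maxmin} at the point $s/\epsilon$ is attained where $\sqrt\sigma\ge s\sigma/\epsilon$. We may therefore write $\sigma=\epsilon^2b^2/4$ with $0\le b\le2/s$, and $c=e^{-\epsilon a}$. The maximum defining $\mathcal E(s)$ is attained in the same range of $b$, as the integral term there grows by at most $b/2$. After division by $\epsilon$, the expression in braces in \eqref{eq:maxmin} converges to the one defining $\mathcal E(s)$, locally uniformly in $(a,b)$. Both are convex in $a$, and the limit tends to infinity as $|a|\to\infty$, uniformly in $b\le2/s$. Hence the minima over $a$ converge uniformly in $b$, and $2\epsilon^{-1}F_\epsilon'(s/\epsilon)\to\mathcal E(s)-\gamma(1-\gamma)/s$.
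\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\subsection{Some notation}

The law of $W_n$ depends only on the eigenvalues of $\A\A^\top$. For $\bfs\in\R^n$ let $\bfL=\diag(e^{s_1},\dots,e^{s_n})$ and
$$
W(\bfs)=\sqrt{\det(\bfO\bfL\bfO^\top)},\qquad\Phi_n(\bfs,\theta)=\frac1{n^2}\log\E W(\bfs)^{\theta n}.
$$
The function $\Phi_n$ is smooth, symmetric in $\bfs$ and convex in $\theta$. It vanishes if $\bfs=\mathbf 0$ or $\theta=0$. The matrix
$$
\bfP=(P_{jk})=\bfL^{1/2}\bfO^\top(\bfO\bfL\bfO^\top)^{-1}\bfO\bfL^{1/2}
$$
is an orthogonal projection of rank $p$. We write
$$
\langle f\rangle=\frac{\E[f\,W(\bfs)^{\theta n}]}{\E[W(\bfs)^{\theta n}]},\qquad q_j=\langle P_{jj}\rangle,
$$
so that $0\le q_j\le1$ and $q_1+\dots+q_n=p$.

We also record some facts about the right-hand side of \eqref{eq:F1}. For $\theta\notin\T$ put $\ell=\vep_0+\vep_1t$, $\rho=\rho_\sigma(t)$ and $\zeta=\zeta_\sigma(t)=(\ell+\rho)/2$. Then $\rho^2=\ell^2-4\kappa t$, and hence $\zeta^2-\ell\zeta+\kappa t=0$. If $t,\sigma>0$ and $\kappa\ne0$, it follows that $\zeta\neq0$. Differentiating the last equation and using $\kappa t/\zeta=(\ell-\rho)/2$, we get
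\begin{equation}\label{eq:zeta}
t\,\partial_t\log|\zeta|=\frac12\Big(1+\frac{\vep_1t-\vep_0}\rho\Big),\qquad
\partial_\sigma\log|\zeta|=\frac t{\rho\zeta}=\frac1{2\kappa}\Big(\frac\ell\rho-1\Big).
\end{equation}
Define
$$
\Psi(c,\sigma)=\int\log|\zeta_\sigma(c\lambda)|\,\mu(d\lambda)-\gamma\log c+\theta\log|\kappa| .
$$

\begin{lemma}\label{lem:system}
Let $\mu$ be a probability measure on $(0,\infty)$ with $\int|\log\lambda|\,\mu(d\lambda)<\infty$, and let $\alpha\beta\ne0$. The system \eqref{eq:system} has a solution in $(0,\infty)^2$ if and only if $\theta_-<\theta<\theta_+$, and the solution is unique. If moreover $\theta\notin\T$, then at this solution $\kappa\neq0$, $\nabla\Psi=0$, and $|\vep_1t-\vep_0|\le\rho_\sigma(t)$ for all $t>0$.
\end{lemma}

\begin{proof}
In the notation of Lemma~\ref{lem:app} with $\delta=|\beta|-|\alpha|$, the system reads $c=c(\sigma)$ and
$$
j(\sigma)=|\alpha|+|\beta|=\max\{|1+2\theta|,|1-2\gamma|\}.
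$$
Note that $|\delta|\le|1-2\gamma|<1$ and $|\alpha|+|\beta|>|\delta|$. For $\theta\in[-1,0]$ there is thus a unique solution, with $\sigma=1$ at the endpoints and $\sigma>1$ in between. For $\theta>0$ we have $\delta=2\gamma-1$ and $j(0+)=1+2\theta_+$. For $\theta<-1$ we have $\delta=1-2\gamma$ and $j(0+)=-1-2\theta_-$. In these two cases any solution has $\sigma<1$. This proves the first claim and shows that $\kappa\ne0$ for $\theta\notin\T$. By \eqref{eq:zeta} and \eqref{eq:system},
$$
c\,\partial_c\Psi=\tfrac12(1+\beta-\alpha)-\gamma=0,\qquad\partial_\sigma\Psi=\frac{\alpha+\beta-1-2\theta}{2\kappa}=0 .
$$
The last inequality is clear if $\vep_0=\vep_1$. Otherwise $\theta\in(-1,0)$, so that $\sigma>1$ and $\rho_\sigma(t)\ge1+t$.
\end{proof}

\subsection{Opening: An identity for the diagonal of the projection}

With $\partial_j=\partial/\partial s_j$, direct differentiation gives $\partial_j\log W=P_{jj}/2$ and $\partial_kP_{jj}=\delta_{jk}P_{jj}-P_{jk}^2$. Therefore
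\begin{equation}\label{eq:deriv}
\partial_j\Phi_n=\frac\theta{2n}q_j,\qquad
\partial_kq_j=\langle\delta_{jk}P_{jj}-P_{jk}^2\rangle+\frac{\theta n}2\big(\langle P_{jj}P_{kk}\rangle-q_jq_k\big),
\end{equation}
and
\begin{equation}\label{eq:lip}
|\Phi_n(\bfs,\theta)-\Phi_n(\bfs',\theta)|\le\frac{|\theta|}{2n}\|\bfs-\bfs'\|_1,\qquad|\partial_\theta\Phi_n(\bfs,\theta)|\le\frac{\|\bfs\|_1}{2n}.
\end{equation}
After sorting the coordinates, the first bound says that $\Phi_n$ is $|\theta|/2$-Lipschitz with respect to $d$, as a function of the spectral distribution of $\bfL$. The matrix $(\delta_{jk}P_{jj}-P_{jk}^2)$ lies between $0$ and $\bfI_n$: its quadratic form is $\frac12\sum_{j,k}P_{jk}^2(w_j-w_k)^2$, and $(P_{jk}^2)$ is positive semidefinite. Since covariance matrices are positive semidefinite, \eqref{eq:deriv} shows that, for either sign of $\theta$,
\begin{equation}\label{eq:semiconvex}
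\nabla_\bfs^2\Phi_n\succeq-\frac{|\theta|}{2n}\bfI_n .
\end{equation}

\begin{lemma}\label{lem:identity}
Let $r=\theta n\ne0$ and $\lambda_k=e^{s_k}$, and suppose that $\lambda_n\ne\lambda_k$ for all $k<n$. Then
\begin{equation}\label{eq:identity}
(n-p+r-2)\,q_n-(r-2)\langle P_{nn}^2\rangle=\lambda_n\sum_{k=1}^{n-1}\frac{q_n-q_k}{\lambda_n-\lambda_k}.
\end{equation}
\end{lemma}

\begin{proof}
Fix $k<n$, and let $\bfE$ have entries $1$ at the positions $(k,n)$ and $(n,k)$ and zeros elsewhere. For small $u$ put $\bfL_u=\bfL^{1/2}(\bfI_n+u\bfE)\bfL^{1/2}$. We compute the coefficient of $u^2$ in $\E\det(\bfO\bfL_u\bfO^\top)^{r/2}/\E W(\bfs)^r$ in two ways. First,
$$
\frac{\det(\bfO\bfL_u\bfO^\top)}{\det(\bfO\bfL\bfO^\top)}=\det(\bfI_n+u\bfP\bfE)=(1+uP_{kn})^2-u^2P_{kk}P_{nn},
$$
so the coefficient is $\frac r2\langle(r-1)P_{kn}^2-P_{kk}P_{nn}\rangle$. Second, the expectation depends only on the eigenvalues of $\bfL_u$. Two of them differ from those of $\bfL$, and up to $O(u^4)$ they are
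$$
\lambda_n\Big(1+\frac{u^2\lambda_k}{\lambda_n-\lambda_k}\Big)\quad\text{and}\quad\lambda_k\Big(1-\frac{u^2\lambda_n}{\lambda_n-\lambda_k}\Big).
$$
By \eqref{eq:deriv} the coefficient equals $\frac r2(\lambda_kq_n-\lambda_nq_k)/(\lambda_n-\lambda_k)$. Thus
$$
\langle(r-1)P_{kn}^2-P_{kk}P_{nn}\rangle=\lambda_n\frac{q_n-q_k}{\lambda_n-\lambda_k}-q_n .
$$
Now sum over $k<n$, using $\sum_{k<n}P_{kn}^2=P_{nn}-P_{nn}^2$ and $\sum_{k<n}P_{kk}=p-P_{nn}$.
\end{proof}

\subsection{Properties of a moving eigenvalue}\label{sec:moving}

In this subsection and the next, $m$ is a fixed positive integer with $\gamma m\notin\Z$. For $\xi\in\R^m$ we now write
$$
\lambda_i=e^{\xi_i},\qquad\mu_\xi=\frac1m\sum_{i=1}^m\delta_{\lambda_i},\qquad S(z)=\frac1m\sum_{i=1}^m\frac z{z-\lambda_i}.
$$
Choose integers $n_1,\dots,n_m$ with sum $n-1$ and $n_i/n\to1/m$. Let $\bfs(\xi,\eta)\in\R^n$ consist of $n_i$ copies of $\xi_i$ for each $i$, followed by the last coordinate $\eta$. By \eqref{eq:lip} and the Arzel\`a--Ascoli theorem, every subsequence has a further subsequence along which
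\begin{equation}\label{eq:sublimit}
\Phi_n(\bfs(\xi,\eta),\theta)\to\Phi(\xi,\theta)\qquad\text{for all }\xi,\eta,\theta .
\end{equation}
The limit is locally Lipschitz, does not depend on $\eta$, and satisfies $\Phi(0,\theta)=0$. We fix such a subsequence and identify $\Phi$.

\begin{lemma}\label{lem:zeros}
Let $\theta\ne0$, and let $\xi$ be a point with distinct coordinates at which $\Phi(\cdot,\theta)$ is differentiable. Put
$$
\bar q_i=\frac{2m}\theta\,\partial_{\xi_i}\Phi(\xi,\theta),\qquad T(z)=\frac1m\sum_{i=1}^m\frac{\bar q_iz}{z-\lambda_i},\qquad H=(S-\alpha)^2+4\theta T .
$$
Then $H(0)=\alpha^2$ and $H(\infty)=\beta^2$. The rational function $H$ is nonnegative on $(0,\infty)$ outside its poles, and it has a zero between any two consecutive $\lambda_i$.
\end{lemma}

\begin{proof}
By \eqref{eq:semiconvex}, the functions in \eqref{eq:sublimit} become convex in $\xi$ after adding $|\theta|\,\|\xi\|_2^2/4$. If differentiable convex functions converge pointwise, their gradients converge wherever the limit is differentiable. By symmetry, the $q_k$ belonging to the $i$-th block are all equal. Hence \eqref{eq:deriv} shows that, for every $\eta$, they converge to $\bar q_i$. In particular $m^{-1}\sum_i\bar q_i=\gamma$. This gives $H(\infty)=(\gamma-\theta)^2+4\theta\gamma=\beta^2$, while $H(0)=\alpha^2$ is clear.

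Let $g_n(\eta)$ be the value of $q_n$ at $\bfs(\xi,\eta)$. By \eqref{eq:deriv},
\begin{equation}\label{eq:gprime}
g_n'=\langle P_{nn}(1-P_{nn})\rangle+\frac{\theta n}2\big(\langle P_{nn}^2\rangle-g_n^2\big).
\end{equation}
This has two consequences. First, $\theta g_n(\eta)+|\theta|\eta$ is nondecreasing. Second, since $0\le g_n\le1$, integration over a bounded interval $J$ gives
$$
0\le\int_J\big(\langle P_{nn}^2\rangle-g_n^2\big)\,d\eta\le\frac{2(1+|J|)}{|\theta|n}.
$$
By Helly's selection theorem we can pass to a further subsequence along which $g_n\to g$ and $\langle P_{nn}^2\rangle\to g^2$ almost everywhere. Here $g$ takes values in $[0,1]$ and can be chosen right-continuous, with $\theta g(\eta)+|\theta|\eta$ nondecreasing.

Regard $g$ as a function of $z=e^\eta$. Dividing \eqref{eq:identity} by $n$ and passing to the limit, we obtain
$$
\alpha g-\theta g^2=Sg-T
$$
for almost every $z>0$. By right-continuity this holds for all $z>0$ different from the $\lambda_i$. Equivalently,
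$$
y^2=H,\qquad\text{where }y=2\theta g+S-\alpha .
$$
In particular $H\ge0$.

Consider the interval between two consecutive $\lambda_i$. As $g$ is bounded, $y$ tends to $+\infty$ at its left end and to $-\infty$ at its right end. Let $z_0$ be the infimum of the points of the interval where $y<0$. It is an interior point, and $y(z_0-)\ge0\ge y(z_0)$. On the other hand $y$ is the sum of a nondecreasing and a continuous function, so $y(z_0-)\le y(z_0)$. Hence $y(z_0)=0$ and $H(z_0)=0$.
\end{proof}

\subsection{Middlegame: Spectra with finitely many atoms}

Since $\gamma m\notin\Z$, the $\gamma$-quantile and the $(1-\gamma)$-quantile of $\mu_\xi$ are unique and are atoms. So $\theta_\pm=\pm\infty$ for $\mu_\xi$. By Lemma~\ref{lem:system}, the system \eqref{eq:system} for $\mu_\xi$ has a unique solution $(c,\sigma)$ whenever $\alpha\beta\ne0$. It is smooth in $(\xi,\theta)$ by Lemma~\ref{lem:app}(a) and the implicit function theorem. With this solution define
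\begin{equation}\label{eq:Y}
N(z)=\frac1m\sum_{i=1}^m\frac{\lambda_i}{\rho_\sigma(c\lambda_i)(z-\lambda_i)},\qquad Y(z)=\rho_\sigma(cz)N(z).
\end{equation}
The function
$$
G(z)=\alpha+Y(z)-S(z)=\alpha-1+\frac1m\sum_{i=1}^m\frac{\lambda_i}{\rho_\sigma(c\lambda_i)}\,\frac{\rho_\sigma(cz)-\rho_\sigma(c\lambda_i)}{z-\lambda_i}
$$
extends smoothly across the $\lambda_i$, jointly in $(z,\xi,\theta)$. We put $G_i(\xi,\theta)=G(\lambda_i)$.

\begin{lemma}\label{lem:gradient}
For $\theta\notin\T$, the function $\Phi(\cdot,\theta)$ is continuously differentiable on $\R^m$, and
\begin{equation}\label{eq:gradient}
\partial_{\xi_i}\Phi=\frac{G_i}{4m},\qquad\partial_\theta G_i=1+\frac{\vep_1c\lambda_i-\vep_0}{\rho_\sigma(c\lambda_i)}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\xi$ be as in Lemma~\ref{lem:zeros}, and choose zeros $z_1,\dots,z_{m-1}$ of $H$, one between each pair of consecutive $\lambda_i$. As $H\ge0$, each of them has multiplicity at least two. Since $H\prod_i(z-\lambda_i)^2$ is a polynomial of degree at most $2m$, we can write
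$$
H=VN_0^2,\qquad N_0(z)=\frac{\prod_{i=1}^{m-1}(z-z_i)}{\prod_{i=1}^m(z-\lambda_i)}=\sum_{i=1}^m\frac{r_i}{z-\lambda_i},
$$
where $V$ is a polynomial of degree at most two which is nonnegative on $(0,\infty)$. All residues $r_i$ are positive, because the $z_i$ interlace the $\lambda_i$.

From $H(0)=\alpha^2>0$ and $H(\infty)=\beta^2>0$ we see that the constant and the quadratic coefficient of $V$ are positive. Hence $V(z)=V(0)\rho_{\tilde\sigma}(\tilde cz)^2$ for some $\tilde c>0$ and $\tilde\sigma$, and $\tilde\sigma\ge0$ because $V(1/\tilde c)\ge0$. Comparing the double poles at $\lambda_i$ gives $V(\lambda_i)r_i^2=\lambda_i^2/m^2$. Therefore $V(\lambda_i)>0$ and
$$
H(z)=\bigg(\frac{\rho_{\tilde\sigma}(\tilde cz)}m\sum_{i=1}^m\frac{\lambda_i}{\rho_{\tilde\sigma}(\tilde c\lambda_i)(z-\lambda_i)}\bigg)^2 .
$$
Evaluating at $0$ and $\infty$ shows that $(\tilde c,\tilde\sigma)$ satisfies \eqref{eq:system} for $\mu_\xi$.

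Suppose that $\tilde\sigma=0$. Adding the two equations gives $|\alpha|+|\beta|>1$, so $\theta\notin[-1,0]$. Subtracting them then gives $m^{-1}\sum_i\sgn(\tilde c\lambda_i-1)=\pm(2\gamma-1)$, where no $\tilde c\lambda_i$ equals $1$. This contradicts $\gamma m\notin\Z$. Hence $(\tilde c,\tilde\sigma)=(c,\sigma)$ and $H=Y^2$, that is,
$$
4\theta T=G\cdot(Y+S-\alpha).
$$
Both $Y$ and $S$ have residue $\lambda_i/m$ at $\lambda_i$, so $2\theta\bar q_i=G_i$. This is the first formula in \eqref{eq:gradient} for almost every $\xi$. A Lipschitz function whose gradient agrees almost everywhere with a continuous function is continuously differentiable, so the formula holds for all $\xi$.

For the second formula, note that $S$ does not depend on $\theta$. Thus
$$
\rho_\sigma(cz)\big(\partial_\theta G(z)-1\big)=\rho_\sigma(cz)\,\partial_\theta Y(z)=\tfrac12N(z)\,\partial_\theta\big(\rho_\sigma(cz)^2\big)+\rho_\sigma(cz)^2\,\partial_\theta N(z),
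$$
where $\partial_\theta$ also acts on $c$ and $\sigma$. The right-hand side is rational in $z$, is $O(z)$ at infinity, and can have poles only at the $\lambda_i$. The left-hand side is smooth at these points, so this is a polynomial of degree at most one. Since $Y(0)=-|\alpha|$, its constant term is $-\vep_0$. Since $zN(z)\to|\beta|/c$ as $z\to\infty$, its linear coefficient is $|\beta|\,\partial_\theta c+c^2\partial_\theta(|\beta|/c)=\vep_1c$. It remains to put $z=\lambda_i$.
\end{proof}

\begin{proposition}\label{prop:atomic}
Let $\gamma m\notin\Z$, and assume {\rm(A)} and {\rm(B)} with $\mu=\mu_\xi$. Then the limit $F=F_\xi$ exists, is continuously differentiable on $\R$, and satisfies \eqref{eq:F1} for all $\theta\notin\T$. Moreover,
\begin{equation}\label{eq:Flip}
\sup_{\theta\in\R}|F_\xi'(\theta)-F_{\xi'}'(\theta)|\le\frac1{2m}\|\xi-\xi'\|_1,\qquad\xi,\xi'\in\R^m .
\end{equation}
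\end{proposition}

\begin{proof}
Let $\theta\notin\T$. We integrate the first formula in \eqref{eq:gradient} along the segment from $0$ to $\xi$ and differentiate in $\theta$. This gives
\begin{equation}\label{eq:segment}
\partial_\theta\Phi(\xi,\theta)=\frac1{4m}\sum_{i=1}^m\xi_i\int_0^1\partial_\theta G_i(u\xi,\theta)\,du .
\end{equation}
Let $f(\xi,\theta)=\frac12(\Psi(c,\sigma)-h(\theta))$, where $\Psi$ and $(c,\sigma)$ belong to $\mu_\xi$. Since $\nabla\Psi=0$ at $(c,\sigma)$, \eqref{eq:zeta} and \eqref{eq:gradient} show that $\partial_{\xi_i}f=\partial_\theta G_i/(4m)$. For $\xi=0$ the system \eqref{eq:system} gives
$$
\rho_\sigma(c)=\frac1{|\alpha|},\qquad c=\frac{|\beta|}{|\alpha|},\qquad\zeta_\sigma(c)=\frac{1+\theta}{|\alpha|},\qquad\kappa=\frac{\theta(1+\theta)}{|\alpha\beta|},
$$
so that $\Psi(c,\sigma)=h(\theta)$ and $f(0,\theta)=0$. Hence \eqref{eq:segment} says that $\partial_\theta\Phi=f$.

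As $\Phi(\xi,\cdot)$ is Lipschitz and vanishes at $0$, this determines $\Phi$. So \eqref{eq:sublimit} holds along the full sequence. By \eqref{eq:lip}, every sequence satisfying (B) with $\mu=\mu_\xi$ has the same limit $F_\xi=\Phi(\xi,\cdot)$. This proves \eqref{eq:F1}. By Lemma~\ref{lem:system} we have $0\le\partial_\theta G_i\le2$, which gives the bound in \eqref{eq:Flip} for $\theta\notin\T$.

It remains to show that $F_\xi'$ extends continuously to $\T$. Put $a_i=1/\rho_\sigma(c\lambda_i)$ and $b_i=c\lambda_ia_i$. These positive numbers have averages $|\alpha|$ and $|\beta|$. By \eqref{eq:segment} and dominated convergence it suffices to check that, for each fixed $\xi$, the quantity $\vep_1b_i-\vep_0a_i$ has a two-sided limit at each point of $\T$.

At $\theta=0$ and $\theta=-1$ this holds because $(c,\sigma)$ is smooth there. If $\gamma=1/2$ and $\theta\to-1/2$, then all $a_i$ and $b_i$ tend to zero. Let $\gamma\ne1/2$ and $\theta\to-\gamma$. Then $b_i\to0$, the sign $\vep_0$ is eventually constant, and $|\alpha|\to|1-2\gamma|\in(0,1)$. From $|\beta|\ge c|\alpha|\min_i\lambda_i$ we get $c\to0$, and so
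$$
a_i=(1+4\sigma c\lambda_i)^{-1/2}+o(1).
$$
The map $u\mapsto m^{-1}\sum_i(1+u\lambda_i)^{-1/2}$ is a decreasing bijection from $(0,\infty)$ onto $(0,1)$. Hence $4\sigma c$ has a two-sided limit, and so has each $a_i$. The case $\theta\to\gamma-1$ is symmetric, since $\rho_\sigma(t)=t\rho_\sigma(1/t)$ shows that $t\mapsto1/t$ exchanges $a_i$ and $b_i$.
\end{proof}

\subsection{Endgame: General spectra}

Let $\mu$ be as in (B). A number in $(0,1)$ cannot be both a dyadic and a triadic rational. So we can take $m_k=2^k$ for all $k$, or $m_k=3^k$ for all $k$, in such a way that $\gamma m_k\notin\Z$. Let $\xi^{(k)}\in\R^{m_k}$ be the vector of averages of $\log Q_\mu$ over the intervals $((i-1)/m_k,i/m_k)$. Write $\mu^{(k)}=\mu_{\xi^{(k)}}$ and $F_k=F_{\xi^{(k)}}$. Then $d(\mu^{(k)},\mu)\to0$.

By \eqref{eq:lip}, all limit points of $n^{-2}\log\E W_n^{\theta n}$ lie within $|\theta|\,d(\mu^{(k)},\mu)/2$ of $F_k(\theta)$. Hence $F$ exists and equals $\lim_kF_k$. It is convex and $F(0)=0$. For $k<l$ we can write $\mu^{(k)}$ with $m_l$ atoms by repeating coordinates, and \eqref{eq:Flip} gives
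$$
\sup_\theta|F_k'(\theta)-F_l'(\theta)|\le\tfrac12\,d(\mu^{(k)},\mu^{(l)}).
$$
Thus $F$ is continuously differentiable and $F'=\lim_kF_k'$. For $\theta\notin\T$ we have
\begin{equation}\label{eq:approx}
2F_k'(\theta)+h(\theta)=\Psi_k(c_k,\sigma_k),
\end{equation}
where an index $k$ indicates that $\mu$ is replaced by $\mu^{(k)}$.

\medskip\noindent\emph{Proof of {\rm(i)}.}
Existence and uniqueness of $(c,\sigma)$ are contained in Lemma~\ref{lem:system}, and $(c_k,\sigma_k)\to(c,\sigma)$ by Lemma~\ref{lem:app}(c). By \eqref{eq:zeta}, the derivatives of $\log|\zeta|$ with respect to $\log t$ and $\sigma$ are bounded, uniformly in $t>0$, for parameters near $\sigma$. Together with $d(\mu^{(k)},\mu)\to0$ this gives $\Psi_k(c_k,\sigma_k)\to\Psi(c,\sigma)$, which is \eqref{eq:F1}. Since $\nabla\Psi=0$ at the solution, differentiation of \eqref{eq:F1} yields $2F''=\log|\kappa|-h'$, which is \eqref{eq:F2}.

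\medskip\noindent\emph{Proof of {\rm(ii)}.}
In both cases $\sigma_k\to0$, by Lemma~\ref{lem:app}(c). Let $M_k$ be the function of Lemma~\ref{lem:app}(b) for $\mu^{(k)}$. If $\theta\ge\theta_+$, we take $\delta=2\gamma-1$. Then \eqref{eq:Mbound} gives
$$
\Psi_k(c_k,\sigma_k)=M_k(\sigma_k)+\theta\log(1-\sigma_k)\to2v_+ .
$$
If $\theta\le\theta_-$, we take $\delta=1-2\gamma$. Now $\vep_0=\vep_1=-1$, and so $|\zeta_\sigma(t)|=2(1-\sigma)t/(1+t+\rho_\sigma(t))$ for $\sigma<1$. Therefore
$$
\Psi_k(c_k,\sigma_k)=\int\log\lambda\,\mu^{(k)}(d\lambda)-M_k(\sigma_k)+(1+\theta)\log(1-\sigma_k)\to2v_- .
$$
In view of \eqref{eq:approx}, this proves (ii).

\medskip\noindent\emph{Proof of {\rm(iii)}.}
Analyticity follows from (ii), \eqref{eq:F2}, Lemma~\ref{lem:app}(a) and the analytic inverse function theorem. Suppose that $\theta_+<\infty$. On $(0,\theta_+)$ we have $2F''+h'=\log(1-\sigma)<0$, where $\sigma=j^{-1}(1+2\theta)$ tends to $0$ as $\theta\uparrow\theta_+$. On $(\theta_+,\infty)$ we have $2F''+h'=0$. So $F''$ extends continuously to $\theta_+$, but not analytically. The argument at $\theta_-$ is the same.

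\medskip\noindent\emph{Proof of {\rm(iv)}.}
Take $\delta=2\gamma-1$. The inner minimum in \eqref{eq:maxmin} equals $M(\sigma)+\theta\log(1-\sigma)$. By Lemma~\ref{lem:app}(b), this function is continuous on $[0,1)$ and has derivative
$$
\frac{j(\sigma)-1-2\theta}{2(1-\sigma)},\qquad0<\sigma<1 .
$$
As $j$ is decreasing, the maximum is attained at the solution of \eqref{eq:system} if $\theta<\theta_+$, and at $\sigma=0$ otherwise. Thus (iv) follows from (i) and (ii), and Theorem~\ref{thm:main} is proved. \qed

\appendix

\section{A lemma on the scalar equations}

Let $\mu$ be a probability measure on $(0,\infty)$ with $\int|\log\lambda|\,\mu(d\lambda)<\infty$. Let $\delta\in(-1,1)$ and $\gamma'=(1+\delta)/2$. We put $\zeta_\sigma^+(t)=(1+t+\rho_\sigma(t))/2$ and
$$
J_\pm(c,\sigma)=\int\frac{c\lambda\pm1}{\rho_\sigma(c\lambda)}\,\mu(d\lambda),\qquad
M(\sigma)=\min_{c>0}\Big\{\int\log\zeta^+_\sigma(c\lambda)\,\mu(d\lambda)-\gamma'\log c\Big\}.
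$$
The only part of Section~\ref{sec:proof} used below is the elementary identity \eqref{eq:zeta}, with $\vep_0=\vep_1=1$.

\begin{lemma}\label{lem:app}
\begin{enumerate}
\item[(a)] The map $(J_-,J_+)$ is real analytic on $(0,\infty)^2$, and its Jacobian does not vanish. For each $\sigma>0$ there is a unique $c(\sigma)$ with $J_-(c(\sigma),\sigma)=\delta$. The function $j(\sigma)=J_+(c(\sigma),\sigma)$ satisfies $j'<0$, $j(1)=1$ and $j(\infty)=|\delta|$.
\item[(b)] For $0<\sigma<1$, the expression minimized in $M(\sigma)$ is convex in $\log c$, its minimum is attained at $c(\sigma)$, and $M'(\sigma)=(j(\sigma)-1)/(2(1-\sigma))$. Furthermore,
\begin{equation}\label{eq:Mbound}
0\le M(\sigma)-M(0)\le\sqrt\sigma,\qquad M(0)=\int_{1-\gamma'}^1\log Q_\mu(u)\,du,
\end{equation}
and $j(0+)=1+2\Theta(1-\gamma')$.
\item[(c)] Let $\mu^{(k)}\to\mu$ weakly and $s>|\delta|$. Suppose that $(c_k,\sigma_k)\in(0,\infty)^2$ solves $J_-=\delta$, $J_+=s$ for $\mu^{(k)}$. If $s<j(0+)$, then $(c_k,\sigma_k)$ converges to the solution for $\mu$. If $s\ge j(0+)$, then $\sigma_k\to0$.
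\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $t=c\lambda$, $\rho=\rho_\sigma(t)$ and $w=(t-1)/(t+1)$. The integrands of $J_+$ and $J_-$ are $(\sigma+(1-\sigma)w^2)^{-1/2}$ and $w$ times this expression. They are analytic in $c$, $\sigma$ and $(\lambda-1)/(\lambda+1)$, with the last variable ranging over the compact interval $[-1,1]$. So $J_\pm$ are analytic, and we may differentiate under the integral. With
$$
K_\pm=\int\frac{2t(t\pm1)}{\rho^3}\,\mu(d\lambda),\qquad|K_-|<K_+,
$$
we find
$$
c\,\partial_cJ_-=\sigma K_+,\qquad\partial_\sigma J_-=-K_-,\qquad c\,\partial_cJ_+=(\sigma-1)K_-,\qquad\partial_\sigma J_+=-K_+ .
$$
The Jacobian in the variables $(\log c,\sigma)$ is $-\sigma(K_+^2-K_-^2)-K_-^2<0$. The function $J_-$ increases strictly from $-1$ to $1$ as $c$ runs through $(0,\infty)$, which defines $c(\sigma)$. The derivative $j'$ equals the Jacobian divided by $\sigma K_+$ and is thus negative. Since $\rho_1(t)=1+t$, we have $j(1)=1$.

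For $\sigma\ge1$ we have $\rho\ge\max\{1,t,2\sqrt{\sigma t}\}$. Hence $1/\rho\le\min\{1,(4\sigma\lambda)^{-1/2}\}$ if $c\ge1$, and $t/\rho\le\min\{1,(\lambda/(4\sigma))^{1/2}\}$ if $c\le1$. By dominated convergence,
$$
j(\sigma)-|\delta|=2\min\Big\{\int\frac1\rho\,d\mu,\int\frac t\rho\,d\mu\Big\}\to0,\qquad\sigma\to\infty .
$$

(b) By \eqref{eq:zeta}, the derivative with respect to $\log c$ of the expression being minimized is $(J_--\delta)/2$. It is increasing and vanishes at $c(\sigma)$. Using \eqref{eq:zeta} again, with $t=c(\sigma)\lambda$, we get
\begin{equation}\label{eq:Mprime}
M'(\sigma)=\int\frac t{\rho_\sigma(t)\zeta_\sigma^+(t)}\,\mu(d\lambda)=\frac{j(\sigma)-1}{2(1-\sigma)}.
\end{equation}
We have $\zeta_0^+(t)=\max\{1,t\}$ and
\begin{equation}\label{eq:uniform}
\zeta_0^+\le\zeta_\sigma^+\le(1+\sqrt\sigma)\,\zeta_0^+,
\end{equation}
which gives the inequality in \eqref{eq:Mbound}. For $\sigma=0$ and $c=1/z$, the expression being minimized is $\int\log_+(\lambda/z)\,\mu(d\lambda)+\gamma'\log z$. It is convex and coercive in $\log z$. Its minimizers are exactly the $(1-\gamma')$-quantiles of $\mu$, and its minimum is the value stated in \eqref{eq:Mbound}.

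By \eqref{eq:Mprime}, the limit $M'(0+)=(j(0+)-1)/2$ exists in $(0,\infty]$, and it equals the right derivative of $M$ at $0$. The function $\partial_\sigma\log\zeta_\sigma^+(t)=t/(\rho_\sigma(t)\zeta_\sigma^+(t))$ decreases in $\sigma$, and its value at $\sigma=0$ is $\min\{1,t\}/|1-t|$. Using $c=1/z$ as a competitor in $M(\sigma)$, where $z$ is any $(1-\gamma')$-quantile, we obtain
$$
M(\sigma)-M(0)\le\sigma\int\frac{\min\{\lambda,z\}}{|\lambda-z|}\,\mu(d\lambda).
$$
Thus $M'(0+)\le\Theta(1-\gamma')$. Conversely, by \eqref{eq:uniform} and coercivity there is a sequence $\sigma\to0$ along which $c(\sigma)$ converges to a minimizer $1/z$ of the problem with $\sigma=0$. Fatou's lemma in \eqref{eq:Mprime} gives $M'(0+)\ge\Theta(1-\gamma')$.

(c) By the description of the integrands in (a), the functions $J_\pm$ for $\mu^{(k)}$ converge to those for $\mu$ locally uniformly on $(0,\infty)^2$. Since $J_-$ is strictly increasing in $c$, the corresponding functions $c(\cdot)$ and $j(\cdot)$ converge locally uniformly as well. Both claims now follow because all the functions $j$ are strictly decreasing.
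\end{proof}

\end{document}
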